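\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bc{{\bf c}}
\def\be{{\bf e}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\def\cV{{\cal V}}
\def\cS{{\cal S}}
\def\cP{{\cal P}}
\def\cN{{\cal N}}
\def\mR{{\mathbb R}}
\def\la{\langle}
\def\ra{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Comparing ground state energies of Hopfield and rotationally invariant models on arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We compare the maxima of two random quadratic forms with Haar distributed eigenvectors over an arbitrary subset of the unit sphere. We prove that the largest amount by which one expected maximum can exceed the other equals, asymptotically, the largest amount by which its $R$-transform exceeds the other's. This gives a counterpart of Slepian's lemma for rotationally invariant matrices, with a condition that is both necessary and sufficient. The proof rests on Loewner's theorem on operator monotone functions and does not use ultrametricity. We then turn to Hopfield forms. For an $m\times n$ Gaussian matrix $H$ and any set $\cX$ of unit vectors, the deviations of $E\sup_{\cX}\|H\x\|_2$ and $E\inf_{\cX}\|H\x\|_2$ from $\sqrt m$ are monotone in $m$, up to lower order errors that do not depend on $n$. They approach the Sherrington-Kirkpatrick ground state energy of $\cX$ from opposite sides. In particular, for every set, this energy can replace the larger Gaussian width in Gordon's escape through a mesh theorem.

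\vspace*{0.25in} \noindent {\bf Index Terms: Hopfield models; ground-state energy; comparison inequalities; $R$-transform}.

\section{Introduction}
\label{sec:intro}

Let $H$ be an $m\times n$ matrix with i.i.d.\ standard normal entries and let $\cX$ be a nonempty subset of the unit sphere $S^{n-1}$. The average ground state energies of the positive and the negative Hopfield form on $\cX$ are
\begin{equation}
\xi_p(\cX,m)=E\sup_{\x\in\cX}\|H\x\|_2,\qquad \xi_n(\cX,m)=E\inf_{\x\in\cX}\|H\x\|_2.
\end{equation}
The Hopfield model \cite{Hop82} with Gaussian patterns corresponds to the cube $\cX=\{\pm 1/\sqrt n\}^n$. For other sets these are the restricted singular values that govern random embeddings and linear inverse problems. We measure them against
\begin{equation}
w(\cX)=E\sup_{\x\in\cX}\h^T\x,\qquad w_2(\cX)=E\sup_{\x\in\cX}\cS(\x),\qquad \cS(\x)=\frac{\x^T\Gamma\x}{\sqrt2},
\end{equation}
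where $\h\in\mR^n$ and $\Gamma\in\mR^{n\times n}$ have i.i.d.\ standard normal entries. The first quantity is the Gaussian width. The second is the ground state energy of the Sherrington-Kirkpatrick (SK) model on $\cX$. The Sudakov-Fernique inequality gives $w_2\leq w$. For $N$ orthonormal vectors $w_2=w/\sqrt2$. For the cube $w/\sqrt n=\sqrt{2/\pi}\approx0.798$, while $w_2/\sqrt n\to\xi_{SK}\approx0.763$ \cite{Tal06}.

Stojnic \cite{Sto13a} used the comparison theorems of Slepian and Gordon \cite{Slep62,Gordon88} to show that, for the cube and $m/n\to\alpha$,
\begin{equation}
\sqrt\alpha+\xi_{SK}-o(1)\leq\frac{\xi_p}{\sqrt n}\leq\sqrt\alpha+\sqrt{\frac2\pi}+o(1),\qquad \frac{\xi_n}{\sqrt n}\geq\sqrt\alpha-\sqrt{\frac2\pi}-o(1).\label{eq:sto}
\end{equation}
These comparisons apply to every set $\cX$, and they lead to two questions. The experiments mentioned in \cite{Sto13a} suggest that $\xi_p$ drifts from one of its bounds to the other as $\alpha$ grows. Is this drift monotone, and is it so for every set? Also, (\ref{eq:sto}) has no SK bound for the negative form. Can $w$ be replaced by $w_2$ in Gordon's inequality $\xi_n\geq\sqrt m-1-w$?

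Both questions ask for a comparison between rotationally invariant matrices whose entries are not jointly Gaussian. We solve that comparison problem in general. For a symmetric $n\times n$ matrix $A$, a Haar orthogonal matrix $O$, and a bounded function $f$ on $\cX$, let
\begin{equation}
\xi(A;\cX,f)=E\sup_{\x\in\cX}\left(\x^TO^TAO\x+f(\x)\right).
\end{equation}
For a compactly supported probability measure $\mu$ whose support has right end $\lambda_+$, and for $\lambda>\lambda_+$ and $z>0$, let
\begin{equation}
G_\mu(\lambda)=\int\frac{d\mu(t)}{\lambda-t},\qquad K_\mu(z)=\inf\{\lambda>\lambda_+:G_\mu(\lambda)\leq z\},\qquad R_\mu(z)=K_\mu(z)-\frac1z.
\end{equation}
So $R_\mu$ is the $R$-transform, extended past the spectral edge as in \cite{GuiMai05}. We write $G_A,K_A,R_A$ when $\mu$ is the empirical spectral distribution of $A$. Our main result, Theorem \ref{thm:main}, is that, uniformly over $\|A\|,\|B\|\leq1$,
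\begin{equation}
\sup_{\cX,f}\big(\xi(A;\cX,f)-\xi(B;\cX,f)\big)=\sup_{z>0}\big(R_A(z)-R_B(z)\big)+o(1).\label{eq:intromain}
\end{equation}

From (\ref{eq:intromain}) we answer both questions. Put
\begin{equation}
\Delta_+(m)=\xi_p(\cX,m)-\sqrt m,\qquad \Delta_-(m)=\sqrt m-\xi_n(\cX,m).
\end{equation}
Theorem \ref{thm:free} states that for every $n$, every $\cX$, and all $m\leq m'$, each inequality in
\begin{equation}
\Delta_-(m)\leq\Delta_-(m')\leq w_2(\cX)\leq\Delta_+(m')\leq\Delta_+(m)\label{eq:chain}
\end{equation}
holds up to an additive error $\epsilon w_2(\cX)+C_\epsilon$. Here $\epsilon>0$ is arbitrary and $C_\epsilon$ depends only on $\epsilon$. The third inequality is essentially the lower bound of \cite{Sto13a}. To our knowledge the other three are new for general sets.

Much is now known about the cube itself. The bounds (\ref{eq:sto}) were tightened in \cite{Sto13b}, and the energies were evaluated within fully lifted random duality theory in \cite{Sto23}. The SK limit for many patterns was studied in \cite{Zhao11}. Variational formulas for the Hopfield free energy were recently given in \cite{CCM26,ABCHIM26}. For rotationally invariant couplings, the role of the $R$-transform goes back to the replica calculations of \cite{MPR94}. The work closest to ours is \cite{OAI26}, which proves a Parisi type formula for Ising spins and spectra without outliers. That formula is increasing in the $R$-transform, so in that case the comparison can be read off from it. Its proof uses the product structure of the cube, the Ghirlanda-Guerra identities, and ultrametricity.

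For arbitrary sets, the comparisons we know of come from Gaussian interpolation or from Jensen's inequality (for the latter see, e.g., \cite{Tropp12}). Jensen's inequality compares spectra in the increasing convex order. It cannot compare two different spectra with the same mean and variance, whereas (\ref{eq:intromain}) can.

Our starting point is an integration by parts over Haar rotations. Identities of this kind are also used in \cite{OAI26}, where they are solved by means of ultrametricity. We use only the fact that a matrix of second moments of overlaps is positive semidefinite. That matrix turns out to be a Loewner matrix. Loewner's theorem then shows that the mass which the Gibbs measure puts on an eigenvector with eigenvalue $t$ is a positive mixture of the functions $(\lambda-t)^{-2}$, whatever the set $\cX$ is. This is the form that the Parisi ansatz predicts, and it is all that the comparison needs.

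In Section \ref{sec:inv} we prove (\ref{eq:intromain}). In Section \ref{sec:hop} we apply it to the two Hopfield forms and obtain (\ref{eq:chain}) with errors $o(\sqrt n)$. In Section \ref{sec:free} we remove the dependence on $n$. Section \ref{sec:conc} contains some closing comments. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Rotationally invariant forms}
\label{sec:inv}

We write $\lambda_1(A)\geq\dots\geq\lambda_n(A)$ for the eigenvalues of $A$. Limits in $n$ may be taken along any sequence of dimensions tending to infinity. We first recall two classical results.

\begin{theorem}(\cite{GroMil83})\label{thm:conc}
If $\Psi$ is $\ell$-Lipschitz on $SO(n)$ in the Frobenius norm, then under the Haar measure $P(|\Psi-E\Psi|\geq t)\leq Ce^{-cnt^2/\ell^2}$.
\end{theorem}

Every function to which we apply this theorem is unchanged when $O$ is multiplied on the left by a suitable fixed reflection. The same bound therefore holds for it on the full orthogonal group.

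A real function on an open interval is \emph{operator monotone} if it preserves the semidefinite order between Hermitian matrices of any size with spectra in that interval. Pointwise limits of such functions are again operator monotone.

\begin{theorem}(\cite{Loewner34}; see also \cite[Chapters 6, 7, 12]{SSV12})\label{thm:loewner}
\begin{enumerate}
\item A $C^1$ function $g$ is operator monotone if and only if, for all distinct points $t_1,\dots,t_r$, the matrix with off-diagonal entries $\frac{g(t_a)-g(t_b)}{t_a-t_b}$ and diagonal entries $g'(t_a)$ is positive semidefinite.
\item An operator monotone function on $\mR$ is affine.
\item A function $g\geq0$ on $(0,\infty)$ is operator monotone if and only if
\begin{equation}
g(s)=a+bs+\int_{(0,\infty)}\frac{s}{s+r}\,d\nu(r)\label{eq:cbf}
\end{equation}
with $a,b\geq0$ and a positive measure $\nu$ for which the integral converges. If such a $g$ is positive, then $s/g(s)$ is operator monotone as well.
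\end{enumerate}
\end{theorem}

\subsection{Upper-bounding the difference of two ground state energies}
\label{sec:ub}

We work first at a fixed inverse temperature $\beta\in(0,\infty)$. For a probability measure $\pi$ on $S^{n-1}$ and a continuous function $V$ on $S^{n-1}$ set
\begin{equation}
\hat F(V)=\frac{2}{\beta n}\log\int e^{\frac{\beta n}{2}V(O\x)}\,d\pi(\x),\qquad F(V)=E\hat F(V).\label{eq:F}
\end{equation}
We write $F(A)$ when $V(\bu)=\bu^TA\bu$. The bracket $\la\cdot\ra_V$ is the Gibbs average of a function of $\bu=O\x$. The functional $F$ is increasing in $V$ and commutes with adding constants. By Jensen's inequality,
\begin{equation}
F(V')\geq F(V)+E\la V'-V\ra_V.\label{eq:jensen}
\end{equation}
If $V$ is $\ell$-Lipschitz, then $\hat F(V)$ is an $\ell$-Lipschitz function of $O$. None of the estimates below depends on $\pi$.

The first lemma allows us to move a small fraction of the eigenvalues, provided that we do not move them above the top one.

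\begin{lemma}\label{lemma:cont}
Let $\|A\|,\|A'\|\leq L$, $0<\delta<1/2$, and $1\leq r\leq\delta n$. Assume that $\lambda_1(A')\leq\lambda_1(A)+\delta$ and that $\lambda_{i+r}(A')\leq\lambda_i(A)+\delta$ for $i\leq n-r$. Then $F(A')\leq F(A)+\omega(\delta)$, where $\omega$ depends only on $L$ and $\beta$, and $\omega(\delta)\to0$ as $\delta\to0$.
\end{lemma}
\begin{proof}
Take $A'$ diagonal with decreasing entries. Let $\bu_0$ be the projection of $\bu$ on the first $r+1$ coordinates. Let $\cN$ be a $\delta$-net of the unit sphere of that subspace, with $\log|\cN|\leq2\delta n\log(3/\delta)$. For $\bv\in\cN$ define $A_\bv$ by
\[
\bu^TA_\bv\bu=-L\|\bu_0\|_2^2+(\lambda_1(A)+L)(\bv^T\bu)^2+\sum_{i=2}^{n-r}\lambda_i(A)u_{i+r}^2.
\]
Its eigenvalues are $\lambda_1(A),\dots,\lambda_{n-r}(A)$ and $r$ copies of $-L$, so $F(A_\bv)\leq F(A)$. For every unit vector $\bu$, some $\bv\in\cN$ satisfies $(\bv^T\bu)^2\geq(1-\delta^2)\|\bu_0\|_2^2$. Hence $\bu^TA'\bu\leq\delta+2L\delta^2+\max_\bv\bu^TA_\bv\bu$, and
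\[
\hat F(A')\leq\delta+2L\delta^2+\frac{2\log|\cN|}{\beta n}+\max_{\bv\in\cN}\hat F(A_\bv).
\]
By Theorem \ref{thm:conc}, the last term has expectation at most $F(A)+CL\sqrt{\log|\cN|/n}$.
\end{proof}

\subsubsection{An identity for the Gibbs measure}

Split the coordinates into a fixed number of blocks $I_a$ with $|I_a|/n\to d_a>0$. Fix numbers $c_a\geq0$ and set
\begin{equation}
\rho_a(\bu)=\sum_{i\in I_a}u_i^2,\qquad V_\theta(\bu)=\sum_a\left(\theta_a\rho_a(\bu)-\frac{c_a}{2}\rho_a(\bu)^2\right).\label{eq:V}
\end{equation}
For any sequence of measures $\pi_n$, the functions $\theta\mapsto F(V_\theta)$ are convex, $1$-Lipschitz in the maximum norm, and uniformly bounded at $\theta=0$. Along a subsequence they converge to a convex function $F_\infty$.

Call a finite family of points $(t_a,\phi_a)\in\mR\times(0,\infty)$ \emph{admissible} if there is a positive semidefinite matrix $M$ with unit diagonal such that
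\begin{equation}
\frac1{\phi_b}-\frac1{\phi_a}=\beta(t_a-t_b)(1-M_{ab})\qquad\mbox{for all }a,b.\label{eq:adm}
\end{equation}

\begin{lemma}\label{lemma:ward}
Suppose that $F_\infty$ is differentiable at $\theta$, with gradient $\bar\rho$. Then the points with coordinates $t_a=\theta_a-c_a\bar\rho_a$ and $\phi_a=\bar\rho_a/d_a$ form an admissible family.
\end{lemma}
\begin{proof}
All Gibbs averages refer to $V_\theta$. By Theorem \ref{thm:conc}, $\hat F(V_{\theta'})\to F_\infty(\theta')$ in probability for each $\theta'$. For $s,\epsilon>0$, Markov's inequality gives
\[
\la{\bf 1}\{\pm(\rho_a-\bar\rho_a)\geq\epsilon\}\ra\leq\exp\left(\frac{\beta n}{2}\left(\hat F(V_{\theta\pm s\be_a})-\hat F(V_\theta)\mp s\bar\rho_a-s\epsilon\right)\right),
\]
where $\be_a$ is a coordinate vector. By differentiability, the inner bracket has a negative limit when $s$ is small. Therefore
\begin{equation}
E\la|\rho_a-\bar\rho_a|\ra\to0.\label{eq:selfconc}
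\end{equation}
In particular $\bar\rho_a\geq0$ and $\sum_a\bar\rho_a=1$.

Let $a\neq b$, $i\in I_a$, and $j\in I_b$. The rotations in the plane of these two coordinates are generated by $D=u_j\partial_i-u_i\partial_j$. With $T_a=\theta_a-c_a\rho_a(\bu)$ we have
\[
D(u_iu_j)=u_j^2-u_i^2,\qquad DV_\theta=2(T_a-T_b)u_iu_j.
\]
Multiplying $O$ on the left by such a rotation does not change $E\la u_iu_j\ra$. Differentiating in the angle gives
\[
E\la u_i^2-u_j^2\ra=\beta n\,E\Big(\la(T_a-T_b)u_i^2u_j^2\ra-\la(T_a-T_b)u_iu_j\ra\la u_iu_j\ra\Big).
\]
Let $\bu'$ be a second sample from the same Gibbs measure and put $q_a=\sum_{i\in I_a}u_iu_i'$. Summing over $i\in I_a$ and $j\in I_b$ we obtain
\begin{equation}
\frac{|I_b|}{n}E\la\rho_a\ra-\frac{|I_a|}{n}E\la\rho_b\ra=\beta E\la(T_a-T_b)(\rho_a\rho_b-q_aq_b)\ra.\label{eq:ward}
\end{equation}
Along a further subsequence $E\la q_aq_b\ra\to Q_{ab}$ for all $a,b$. The matrix $Q$ is positive semidefinite. Since $q_a^2\leq\rho_a(\bu)\rho_a(\bu')$, we have $Q_{aa}\leq\bar\rho_a^2$. By (\ref{eq:selfconc}), the limit of (\ref{eq:ward}) is
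\begin{equation}
d_b\bar\rho_a-d_a\bar\rho_b=\beta(t_a-t_b)(\bar\rho_a\bar\rho_b-Q_{ab}).\label{eq:wardlim}
\end{equation}
If $\bar\rho_a=0$ for some $a$, then $Q_{ab}=0$, and (\ref{eq:wardlim}) forces $\bar\rho_b=0$ for every $b$. This is impossible. We may therefore divide (\ref{eq:wardlim}) by $\bar\rho_a\bar\rho_b$, which gives (\ref{eq:adm}) with $M_{ab}=Q_{ab}/(\bar\rho_a\bar\rho_b)$. Raising the diagonal entries of $M$ to one keeps it positive semidefinite and does not affect (\ref{eq:adm}).
\end{proof}

\subsubsection{The shape of admissible families}

In (\ref{eq:adm}) we have $0\leq1-M_{ab}\leq2$. Thus the points $(t_a,1/\phi_a)$ of an admissible family lie on the graph of a positive, nonincreasing, $2\beta$-Lipschitz function on $\mR$. We take this function to be linear between consecutive points and constant beyond the extreme ones, and call it the \emph{interpolant} of the family. The next lemma is the central step of the proof.

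\begin{lemma}\label{lemma:shape}
Let $\cP_k$ be admissible families whose interpolants $\psi_k$ converge locally uniformly to a function $\psi\not\equiv0$. Assume that every real number is a limit of numbers $t_k+\phi_k$ with $(t_k,\phi_k)\in\cP_k$. Write $\{\psi>0\}=(-\infty,\lambda_0)$ and let $\phi=1/\psi$ on this interval. If $\lambda_0=\infty$, then $\phi$ is constant. Otherwise there is a positive measure $\nu$ such that
\begin{equation}
\phi(t)=\int_{[\lambda_0,\infty)}\frac{d\nu(\lambda)}{(\lambda-t)^2},\qquad t<\lambda_0.\label{eq:shape}
\end{equation}
\end{lemma}
\begin{proof}
Fix $t<\lambda_0$ and choose $(t_k,\phi_k)\in\cP_k$ with $t_k+\phi_k\to t+\phi(t)$. Since $1/\psi_k$ is nondecreasing,
\[
|t_k-t|\leq\left|t_k+\frac1{\psi_k(t_k)}-t-\frac1{\psi_k(t)}\right|\to0.
\]
So every $t<\lambda_0$ is a limit of first coordinates of points of $\cP_k$.

For $t_a\neq t_b$, relation (\ref{eq:adm}) says that $M_{ab}$ is the divided difference of the function $t+\psi_k(t)/\beta$ at $t_a$ and $t_b$. Passing to the limit, we find that $g(t)=t+\psi(t)/\beta$ has the following property. For all distinct $t_1,\dots,t_r<\lambda_0$ and all real $\zeta_1,\dots,\zeta_r$,
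\begin{equation}
\sum_{a\neq b}\zeta_a\zeta_b\frac{g(t_a)-g(t_b)}{t_a-t_b}+\sum_a\zeta_a^2\geq0.\label{eq:psd}
\end{equation}
Let $\tilde g$ be the convolution of $g$ with a smooth probability density supported in $[0,\eta]$. It is an average of translates of $g$, and it satisfies (\ref{eq:psd}) on the same interval. Apply (\ref{eq:psd}) to $\tilde g$, with each $t_a$ replaced by $N$ distinct points that tend to $t_a$ and carry the coefficient $\zeta_a/N$. In the limit,
\[
\sum_{a\neq b}\zeta_a\zeta_b\frac{\tilde g(t_a)-\tilde g(t_b)}{t_a-t_b}+\sum_a\zeta_a^2\left(\Big(1-\frac1N\Big)\tilde g'(t_a)+\frac1N\right)\geq0.
\]
Letting $N\to\infty$ and using Theorem \ref{thm:loewner} shows that $\tilde g$ is operator monotone on $(-\infty,\lambda_0)$. Letting $\eta\to0$ shows the same for $g$.

If $\lambda_0=\infty$, then $g$ is affine. So $\psi$ is affine and positive on $\mR$, and hence constant.

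Let $\lambda_0<\infty$, so that $\psi(\lambda_0)=0$. The function
\[
g_1(s)=g(\lambda_0)-g(\lambda_0-s)=s-\frac{\psi(\lambda_0-s)}{\beta}
\]
is operator monotone on $(0,\infty)$ and tends to zero as $s\to0$. It has the form (\ref{eq:cbf}) with $a=0$ and some $b$ and $\nu_1$. Consequently
\[
g_2(s)=\frac{\psi(\lambda_0-s)}{\beta s}=1-\frac{g_1(s)}{s}=1-b-\int\frac{d\nu_1(r)}{s+r}.
\]
The first expression shows that $g_2$ is positive, and the last that it is operator monotone. By Theorem \ref{thm:loewner}, the function $s/g_2(s)=\beta s^2\phi(\lambda_0-s)$ also has the form (\ref{eq:cbf}). Thus $\phi(\lambda_0-s)$ is a positive mixture of the functions
\[
\frac1{s^2},\qquad \frac1s=\int_0^\infty\frac{dy}{(s+y)^2},\qquad \frac1{s(s+r)}=\frac1r\int_0^r\frac{dy}{(s+y)^2}.
\]
This is (\ref{eq:shape}).
\end{proof}

The last step, which factors $(\lambda_0-t)^2$ out of $\psi$, is of the same type as the Berkson-Porta representation \cite{BerPor78}.

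\subsubsection{Moving the eigenvalues}

We now deform one spectrum into the other. The function $\phi$ may change in an uncontrolled way along the deformation. We therefore choose a path on which, at every moment, a few eigenvalues are spread evenly over the whole route from their initial to their final positions.

\begin{lemma}\label{lemma:belt}
Let $a_1,\dots,a_p,b_1,\dots,b_p\in[-L,L]$, with $b_1$ the largest of these numbers. Assume that
\begin{equation}
\sum_{j=1}^p\frac1{\lambda-a_j}\leq\sum_{j=1}^p\frac1{\lambda-b_j}\qquad\mbox{for all }\lambda>b_1.\label{eq:order}
\end{equation}
Split the coordinates into $p$ groups of size $n/p+O(1)$. Let $A_n$ and $B_n$ be diagonal, with entries $a_j$ and $b_j$ respectively on group $j$. Then $\limsup_n(F(A_n)-F(B_n))\leq0$ for every sequence $\pi_n$.
\end{lemma}
\begin{proof}
Suppose that $F(A_n)-F(B_n)\geq\epsilon>0$ along a subsequence. Fix an integer $J>6$ with $\omega(3/J)\leq\epsilon/8$, and let $k$ be a large integer. In this proof the constants in $O(\cdot)$ may depend on $p,J,L$. We let $n\to\infty$ first and $k\to\infty$ afterwards.

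\emph{The path.} Split group $j$ into blocks $(j,l)$, $1\leq l\leq Jk$, of asymptotically equal sizes. For $s\in[2,J]$ let $A(s)$ be diagonal, with the entry
\[
a_j+(b_j-a_j)\min\{1,(s-l/k)_+\}
\]
on block $(j,l)$. The blocks $(1,l)$ with $l\leq k$ always have the entry $b_1$, so $\lambda_1(A(s))=b_1$. For large $n$, the matrices $A(2)$ and $A_n$ differ in at most $3n/J$ entries, and so do $A(J)$ and $B_n$. Lemma \ref{lemma:cont} gives $F(A_n)\leq F(A(2))+\epsilon/8$ and $F(A(J))\leq F(B_n)+\epsilon/8$. Hence
\begin{equation}
F(A(J))-F(A(2))\leq-3\epsilon/4.\label{eq:drop}
\end{equation}

\emph{Test blocks.} We next add very small blocks in order to meet the density assumption of Lemma \ref{lemma:shape}. They sample the graph of $\phi$ through the parameter $t+\phi$, as in Minty's parametrization of monotone graphs \cite{Minty62}. For each of the $2k^2+1$ numbers $\tau\in k^{-1}{\mathbb Z}\cap[-k,k]$, cut out of block $(1,1)$ a separate block of asymptotic fraction $d_\tau=k^{-5}$. Let
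\begin{equation}
V^s(\bu)=\bu^TA(s)\bu+\sum_\tau\left((\tau-b_1)\rho_\tau-\frac{k^5}{2}\rho_\tau^2\right).\label{eq:test}
\end{equation}
This is a function $V_{\theta(s)}$ of the form (\ref{eq:V}). The test blocks have $\theta_\tau=\tau$ and $c_\tau=k^5$. All other blocks have $c_a=0$.

The sum in (\ref{eq:test}) is at most $\sum_\tau(\tau-b_1)^2/(2k^5)=O(1/k)$. For a bound in the other direction, note that the law of $\bu$ under $E\la\cdot\ra_{A(s)}$ is invariant under rotations of the original block $(1,1)$. That block has asymptotic fraction $1/(pJk)$. Hence $E\la\rho_\tau\ra_{A(s)}=O(k^{-4})$ and $E\la\rho_\tau^2\ra_{A(s)}=O(k^{-8})$. Together with (\ref{eq:jensen}) this gives, for large $n$,
\begin{equation}
|F(V^s)-F(A(s))|=O(1/k).\label{eq:testsmall}
\end{equation}

\emph{A point of descent.} For fixed $k$, pass to a subsequence in $n$ along which $F_\infty$ exists. A convex function is differentiable almost everywhere. By Fubini's theorem there is a vector $\eta$ with $\|\eta\|_\infty\leq1/k$ such that $F_\infty$ is differentiable at $\theta(s)+\eta$ for almost every $s$. By (\ref{eq:drop}) and (\ref{eq:testsmall}), for large $k$ the Lipschitz function $s\mapsto F_\infty(\theta(s)+\eta)$ drops by at least $\epsilon/2$ between $s=2$ and $s=J$. So there is such a point $s$, with $ks\notin{\mathbb Z}$, at which its derivative is at most $-\epsilon/(2J)$.

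Let $\cP_k$ be the admissible family that Lemma \ref{lemma:ward} gives at $\theta(s)+\eta$. Exactly $k$ blocks of each group are moving at time $s$, and the chain rule yields
\begin{equation}
\frac1p\sum_{j=1}^p(b_j-a_j)\,\frac1k\sum_{l:\;0<s-l/k<1}\phi_{j,l}\leq-\frac\epsilon2.\label{eq:descent}
\end{equation}
For these blocks $t_{j,l}=a_j+(b_j-a_j)(s-l/k)+O(1/k)$.

\emph{The limit $k\to\infty$.} By (\ref{eq:descent}), some moving block has $\phi_{j,l}\geq\epsilon/(4L)$. The interpolants $\psi_k$ are $2\beta$-Lipschitz, so they are locally uniformly bounded. Along a subsequence they converge locally uniformly to some $\psi$.

The blocks $(1,l)$ with $2\leq l\leq k$ have total fraction at least $1/(2pJ)$. Since $\sum_ad_a\phi_a=1$, one of them has $\phi_{1,l}\leq2pJ$. It also has $|t_{1,l}-b_1|\leq1/k$. Hence $\psi(b_1)>0$. Finally, for a test block,
\[
t_\tau+\phi_\tau=(\tau+\eta_\tau-k^5\bar\rho_\tau)+k^5\bar\rho_\tau=\tau+\eta_\tau.
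\]
So Lemma \ref{lemma:shape} applies, and $\lambda_0>b_1$.

The functions $1/\psi_k$ converge to $\phi$ uniformly on a neighborhood of $[-L,b_1]$. The inner sums in (\ref{eq:descent}) are Riemann sums, and in the limit
\begin{equation}
\frac1p\sum_{j=1}^p\int_{a_j}^{b_j}\phi(t)\,dt\leq-\frac\epsilon2.\label{eq:contra}
\end{equation}
If $\phi$ has the form (\ref{eq:shape}), the left side equals
\[
\frac1p\int\sum_{j=1}^p\left(\frac1{\lambda-b_j}-\frac1{\lambda-a_j}\right)d\nu(\lambda),
\]
which is nonnegative by (\ref{eq:order}). If $\phi$ is constant, the left side is a positive multiple of $\sum_j(b_j-a_j)$. This is again nonnegative, as one sees by expanding (\ref{eq:order}) at $\lambda=\infty$. Both cases contradict (\ref{eq:contra}).
\end{proof}

It remains to pass to general spectra and to zero temperature.

\begin{lemma}\label{lemma:ub}
Let $\|A_n\|,\|B_n\|\leq L$. Assume that $\lambda_1(B_n)\to b$, that $\limsup_n\lambda_1(A_n)\leq b$, and that $\limsup_n(G_{A_n}(\lambda)-G_{B_n}(\lambda))\leq0$ for every $\lambda>b$. Then, for every $\beta$ and all sequences $\pi_n$, $\cX_n$, $f_n$,
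\[
\limsup_n\big(F(A_n)-F(B_n)\big)\leq0,\qquad \limsup_n\big(\xi(A_n;\cX_n,f_n)-\xi(B_n;\cX_n,f_n)\big)\leq0.
\]
\end{lemma}
\begin{proof}
Fix $p>4$. Pass to a subsequence that realizes the first upper limit and along which the limits
\[
a_j=\lim_n\lambda_{\lceil jn/p\rceil}(A_n),\qquad b_j=\lim_n\lambda_{\lfloor(j-1)n/p\rfloor+1}(B_n),\qquad 1\leq j\leq p,
\]
exist. Then $b_1=b$. We have rounded the eigenvalues of $A_n$ down and those of $B_n$ up, so (\ref{eq:order}) holds. It still holds after we add the pair $a_0=b_0=b$. Let $\tilde A_n$ and $\tilde B_n$ be the matrices of Lemma \ref{lemma:belt} for these $p+1$ pairs.

For large $n$, the assumptions of Lemma \ref{lemma:cont} hold with $\delta=2/p$ and $r=\lfloor2n/p\rfloor$, both for $(A',A)=(A_n,\tilde A_n)$ and for $(A',A)=(\tilde B_n,B_n)$. Indeed, the eigenvalue indices of group $j$ lie between $jn/(p+1)$ and $(j+1)n/(p+1)$, up to $O(1)$. Adding $r$ takes them above $jn/p$, and subtracting $r$ takes them below $(j-1)n/p$. Also $\lambda_1(\tilde A_n)=\lambda_1(\tilde B_n)=b$. Lemmas \ref{lemma:cont} and \ref{lemma:belt} now bound the first upper limit by $2\omega(2/p)$, and $p$ is arbitrary.

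For the second claim, partition the sphere into at most $(3/\eta)^n$ cells of diameter at most $2\eta$, where $0<\eta<1$. In each cell that meets $\cX_n$, choose a point of $\cX_n$ at which $f_n$ is within $\eta$ of its supremum over the cell. Let $\pi_n$ give mass $e^{\beta nf_n(\x)/2}$ to each chosen point $\x$. For $\|A\|\leq L$,
\[
|F(A)-\xi(A;\cX_n,f_n)|\leq(4L+1)\eta+\frac2\beta\log\frac3\eta.
\]
Normalizing $\pi_n$ does not change $F(A_n)-F(B_n)$. Apply the first claim, then let $\beta\to\infty$, and then let $\eta\to0$.
\end{proof}

The assumptions of this lemma follow from an ordering of $R$-transforms:
\begin{equation}
R_\mu\leq R_\nu\mbox{ on }(0,\infty)\quad\Longrightarrow\quad\lambda_+(\mu)\leq\lambda_+(\nu)\ \mbox{ and }\ G_\mu\leq G_\nu\mbox{ on }(\lambda_+(\nu),\infty).\label{eq:RtoG}
\end{equation}
The first conclusion comes from $z\to\infty$. For the second, take $z=G_\nu(\lambda)$ and use $K_\mu(z)\leq K_\nu(z)=\lambda$.

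\subsection{Lower-bounding the largest difference of two ground state energies}
\label{sec:lb}

Very simple sets already detect any failure of the ordering. Let $\|A\|,\|B\|\leq1$ and put
\[
d(A,B)=\sup_{z>0}\big(R_A(z)-R_B(z)\big)=\sup_{z>0}\big(K_A(z)-K_B(z)\big).
\]
Since $|R_A|,|R_B|\leq1$, we have $|d(A,B)|\leq2$. Fix $\epsilon\in(0,1)$. Expanding $G_A$ at infinity gives $R_A(z)=\frac1n{\rm tr}A+O(z)$, uniformly in $A$. So there is $z_0\geq\epsilon$ with $K_A(z_0)-K_B(z_0)\geq d(A,B)-C\epsilon$.

The function $K_A$ is the inverse of the convex decreasing function $G_A$, so it is convex and decreasing. Define $\kappa>0$ by $\kappa^2=-K_A'(z_0)$. Since $|G_A'|\geq G_A^2$, we have $\kappa\leq1/\epsilon$. Let
\[
\Lambda_A=\inf_{\lambda>\lambda_1(A)}\big(\lambda+\kappa^2G_A(\lambda)\big)=\inf_{z>0}\big(K_A(z)+\kappa^2z\big),
\]
and define $\Lambda_B$ in the same way, with the same $\kappa$. The last infimum for $A$ is attained at $z_0$. Hence
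\begin{equation}
\Lambda_A-\Lambda_B\geq K_A(z_0)-K_B(z_0)\geq d(A,B)-C\epsilon.\label{eq:Lambda}
\end{equation}

Now take $f(\x)=2\kappa x_1$ on the whole sphere, and let $\bc$ be the first column of $O$. Almost surely
\[
\max_{\|\bu\|_2=1}\big(\bu^TA\bu+2\kappa\bc^T\bu\big)=\inf_{\lambda>\lambda_1(A)}\big(\lambda+\kappa^2\bc^T(\lambda-A)^{-1}\bc\big).
\]
Here completing the square gives ``$\leq$''. At the minimizing $\lambda$ the vector $\kappa(\lambda-A)^{-1}\bc$ has norm one and gives equality. Restricting to $\lambda\geq\lambda_1(A)+\epsilon$ raises this infimum, and the one defining $\Lambda_A$, by at most $\epsilon$. In that range $\bc^T(\lambda-A)^{-1}\bc$ has mean $G_A(\lambda)$ and variance at most $C/(n\epsilon^2)$. It is also $\epsilon^{-2}$-Lipschitz in $\lambda$ and at most $1/(\lambda-\lambda_1(A))$. Its largest deviation from $G_A$ in that range therefore tends to zero in expectation. Thus
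\begin{equation}
|\xi(A;S^{n-1},f)-\Lambda_A|\leq\epsilon+o(1),\label{eq:sphere}
\end{equation}
uniformly in $A$, and likewise for $B$.

The function $f$ can be removed. Points with $f<2\kappa-2$ are never maximizers. Cut the rest of the sphere into at most $\lceil2/\epsilon\rceil$ zones $\cX_j$, on each of which $f$ is within $\epsilon$ of a constant $f_j$. By Theorem \ref{thm:conc},
\begin{equation}
\big|\xi(A;S^{n-1},f)-\max_j\big(\xi(A;\cX_j,0)+f_j\big)\big|\leq\epsilon+o(1),\label{eq:zones}
\end{equation}
and likewise for $B$. Combining the two subsections gives our main result.

\begin{theorem}\label{thm:main}
There is a sequence $\epsilon_n\to0$ such that the following holds for all symmetric $n\times n$ matrices $A,B$ with $\|A\|,\|B\|\leq1$.
\begin{enumerate}
\item For every nonempty $\cX\subseteq S^{n-1}$ and every bounded $f:\cX\to\mR$,
\[
\xi(A;\cX,f)-\xi(B;\cX,f)\leq\sup_{z>0}\big(R_A(z)-R_B(z)\big)+\epsilon_n.
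\]
\item There is a set of the form $\cX=\{\x\in S^{n-1}:s\leq x_1\leq s'\}$ with
\[
\xi(A;\cX,0)-\xi(B;\cX,0)\geq\sup_{z>0}\big(R_A(z)-R_B(z)\big)-\epsilon_n.
\]
\end{enumerate}
For each fixed $\beta$, the first inequality also holds for the free energies (\ref{eq:F}), uniformly in $\pi$, with $\epsilon_n$ depending on $\beta$.
\end{theorem}
\begin{proof}
Suppose that the first inequality fails by a fixed amount along a sequence $A_n,B_n$. Add $d(A_n,B_n)I$ to $B_n$. This adds the same constant to $R_{B_n}$, to $\xi$, and to $F$, and afterwards $R_{A_n}\leq R_{B_n}$. Pass to a subsequence along which $\lambda_1(B_n)$ converges. Then (\ref{eq:RtoG}) and Lemma \ref{lemma:ub} give a contradiction. The argument for $F$ is the same. The second inequality follows from (\ref{eq:Lambda})--(\ref{eq:zones}), by taking the zone that attains the maximum for $A$ and letting $\epsilon\to0$ slowly.
\end{proof}

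For example, let $A$ and $B$ be positive semidefinite with ${\rm tr}A^k\leq{\rm tr}B^k$ for all $k\geq1$. Expanding $G_A$ and $G_B$ in powers of $1/\lambda$ shows that $R_A\leq R_B$. So the ground state energy of $A$ is asymptotically at most that of $B$ on every set. The same expansion compares the uniform law on $\{\pm1\}$ with the semicircle law of variance one. Thus on every set the energy of the random orthogonal model of \cite{MPR94} is asymptotically at most that of the SK model with the same spectral variance.

\section{Hopfield forms}
\label{sec:hop}

In this section we prove (\ref{eq:chain}) with errors $o(\sqrt n)$. We will use the standard bounds
\begin{equation}
\max\{w,\sqrt m-1\}\leq\xi_p\leq\sqrt m+w,\qquad (\sqrt m-1-w)_+\leq\xi_n\leq\sqrt m,\qquad 0\leq w_2\leq w\leq\sqrt n.\label{eq:std}
\end{equation}
The nontrivial bounds on $\xi_p$ and $\xi_n$ are those of Slepian and Gordon, as in \cite{Gordon88,Sto13a}.

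It is enough to consider sequences $n\to\infty$, $\cX_n$, and $m\leq m'$ along which $m/n\to\alpha$ and $m'/n\to\alpha'$ in $[0,\infty]$, and along which the limits
\[
\delta_\pm=\lim\frac{\Delta_\pm(m)}{\sqrt n},\qquad\delta_\pm'=\lim\frac{\Delta_\pm(m')}{\sqrt n},\qquad\delta_\infty=\lim\frac{w_2(\cX_n)}{\sqrt n}
\]
exist. We may assume that $\alpha>0$. Indeed, by (\ref{eq:std}), replacing $m$ by $\max\{m,\lfloor\eta^2n\rfloor\}$ changes $\Delta_\pm(m)$ by at most $\eta\sqrt n$, and the same holds for $m'$.

We recall some facts on random matrices \cite{BaiSil10}. The spectrum of $Z=(\Gamma+\Gamma^T)/\sqrt{8n}$ converges to the semicircle law on $[-1,1]$. For $0<\alpha<\infty$, the spectrum of $W=H^TH/n$ converges to the Marchenko-Pastur law. In both cases the extreme eigenvalues converge to the ends of the support. The limiting laws of $Z$, $W$, and $-W$ satisfy
\begin{equation}
K(z)=\inf_{0<y\leq z}\left(\frac1y+R^\circ(y)\right),\qquad\mbox{with}\qquad R^\circ(y)=\frac y4,\quad\frac{\alpha}{1-y},\quad-\frac{\alpha}{1+y},\label{eq:formal}
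\end{equation}
respectively. The middle expression is read as $+\infty$ for $y\geq1$. Formula (\ref{eq:formal}) is preserved under $A\mapsto aA+bI$ with $a>0$, if $R^\circ(y)$ is replaced by $b+aR^\circ(ay)$.

For any matrix $A$ of this kind write $e(A)=\lim E\sup_{\cX_n}\x^TA\x$, so that $e(Z)=\delta_\infty$. These matrices are rotationally invariant and their norms are uniformly integrable. We can therefore condition on their eigenvalues and apply (\ref{eq:RtoG}) and Lemma \ref{lemma:ub}. By (\ref{eq:formal}), this gives
\begin{equation}
R_A^\circ\leq R_B^\circ\mbox{ on }(0,\infty)\quad\Longrightarrow\quad e(A)\leq e(B).\label{eq:rule}
\end{equation}

We first settle the case $\alpha=\infty$. The spectrum of $Y=(H^TH-mI)/(2\sqrt{mn})$ then converges to the same semicircle law as that of $Z$ \cite{BaiYin88}. Its extreme eigenvalues converge to $\pm1$, because with high probability all singular values of $H$ are within $(1+o(1))\sqrt n$ of $\sqrt m$. Lemma \ref{lemma:ub}, used in both directions, gives $e(Y)=e(-Y)=e(Z)$. Since $\|H\x\|_2-\sqrt m=\sqrt n\,\x^TY\x+O(n\|Y\|^2/\sqrt m)$, we obtain
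\begin{equation}
\delta_+=\delta_-=\delta_\infty\qquad\mbox{if }\alpha=\infty.\label{eq:infty}
\end{equation}
The same applies to $\alpha'$. It remains to compare finite values of $\alpha$ with each other and with $Z$.

\subsection{Positive Hopfield form}

For $s\geq0$ let $r=\sqrt\alpha+s$ and
\[
A^+_{\alpha,s}=\frac{W+r^2I}{2r}-\sqrt\alpha\,I.
\]
The variance of $\sup_\cX\|H\x\|_2$ is at most one, so $e(W)=(\sqrt\alpha+\delta_+)^2$. Therefore
\begin{equation}
e(A^+_{\alpha,s})=\delta_++\frac{(\delta_+-s)^2}{2(\sqrt\alpha+s)}.\label{eq:epos}
\end{equation}
For $y<2r$, the function $R^\circ$ of this matrix is
\begin{equation}
\frac{\alpha}{2r-y}+\frac r2-\sqrt\alpha=\frac y4+\frac{(y-2s)^2}{4(2\sqrt\alpha+2s-y)},\label{eq:Rpos}
\end{equation}
and it is $+\infty$ for $y\geq2r$. For fixed $s$ and $y$, this is nonincreasing in $\alpha$ and at least $y/4$. Take $s=\delta_+$. Then (\ref{eq:rule}) and (\ref{eq:epos}) give
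\begin{equation}
\delta_+'\leq e(A^+_{\alpha',s})\leq e(A^+_{\alpha,s})=\delta_+,\qquad\delta_\infty=e(Z)\leq e(A^+_{\alpha,s})=\delta_+.\label{eq:pos}
\end{equation}

\subsection{Negative Hopfield form}

For $0\leq s<\sqrt\alpha$ let $r=\sqrt\alpha-s$ and
\[
A^-_{\alpha,s}=\sqrt\alpha\,I-\frac{W+r^2I}{2r}.
\]
Now $e(-W)=-(\sqrt\alpha-\delta_-)^2$, and the same calculation gives
\begin{equation}
e(A^-_{\alpha,s})=\delta_--\frac{(\delta_--s)^2}{2(\sqrt\alpha-s)},\qquad R^\circ(y)=\frac y4-\frac{(y-2s)^2}{4(2\sqrt\alpha-2s+y)}.\label{eq:Rneg}
\end{equation}
This function $R^\circ$ is nondecreasing in $\alpha$ and at most $y/4$.

Let $s$ be either $\delta_-'$ or $\delta_\infty$. We claim that $\delta_-\leq s$. Since $\delta_-\leq\sqrt\alpha$, we may assume that $s<\sqrt\alpha$. We have $e(A^-_{\alpha',s})=s$ for the first choice of $s$, and $e(Z)=s$ for the second. In both cases (\ref{eq:rule}) gives $e(A^-_{\alpha,s})\leq s$, that is,
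\[
\delta_--s\leq\frac{(\delta_--s)^2}{2(\sqrt\alpha-s)}.
\]
If $\delta_->s$, it follows that $\delta_--s\geq2(\sqrt\alpha-s)$, which contradicts $\delta_-\leq\sqrt\alpha$. Hence
\begin{equation}
\delta_-\leq\delta_-',\qquad\delta_-\leq\delta_\infty.\label{eq:neg}
\end{equation}
The next lemma records what we have obtained for the two forms.

\begin{lemma}\label{lemma:prop}
There is a sequence $\epsilon_n\to0$ such that, for all $\cX\subseteq S^{n-1}$ and all $1\leq m\leq m'$, each inequality in (\ref{eq:chain}) holds up to an additive error $\epsilon_n\sqrt n$.
\end{lemma}
\begin{proof}
A sequence of counterexamples would have a subsequence that contradicts (\ref{eq:infty}), (\ref{eq:pos}), or (\ref{eq:neg}). The comparisons with $\delta_\infty$ apply to $m'$ as well as to $m$.
\end{proof}

For the cube, the limits of $\xi_p/\sqrt n$ and $\xi_n/\sqrt n$ with $m=\lfloor\alpha n\rfloor$ exist for every $\alpha>0$ by \cite{OAI26}. We use this only to state the following corollary without upper and lower limits.

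\begin{corollary}\label{cor:cube}
Let $\cX=\{\pm1/\sqrt n\}^n$. As $\alpha$ runs from $0$ to $\infty$, the function $\lim_n\xi_p/\sqrt n-\sqrt\alpha$ is nonincreasing and goes from $\sqrt{2/\pi}$ to $\xi_{SK}$. The function $\sqrt\alpha-\lim_n\xi_n/\sqrt n$ is nondecreasing and goes from $0$ to $\xi_{SK}$.
\end{corollary}
\begin{proof}
Monotonicity is Lemma \ref{lemma:prop}. The limits as $\alpha\to0$ follow from (\ref{eq:std}). The limits as $\alpha\to\infty$ follow from (\ref{eq:infty}) along a diagonal sequence.
\end{proof}

This is the transition suggested in \cite{Sto13a}. For the cube it could also be deduced by inserting (\ref{eq:Rpos}) and (\ref{eq:Rneg}) into the formula of \cite{OAI26}.

\section{Dimension-free aspects of Hopfield forms}
\label{sec:free}

Lemma \ref{lemma:prop} says nothing about sets with $w(\cX)=o(\sqrt n)$, such as sets of sparse vectors. In this section we reduce any set to dimension $O(w(\cX)^2)$. A net alone is not sufficient, since arbitrarily small scales can carry a fixed fraction of the width. We therefore cut $\cX$ into small cells and replace each cell by a single point together with an additive weight. The cells come from the majorizing measure theorem.

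\begin{theorem}(\cite{Tal14})\label{thm:mm}
Let $\cX\subset\mR^n$ be finite.
\begin{enumerate}
\item There are partitions of $\cX$, indexed by $k\geq0$ and having at most $2^{2^k}$ cells, such that $\sum_k2^{k/2}\,{\rm diam}\,\cY_k(\x)\leq Cw(\cX)$ for every $\x\in\cX$. Here $\cY_k(\x)$ is the cell of the $k$-th partition that contains $\x$.
\item If a centered process on $\cX$ has subgaussian increments with respect to the $L^2$ metric of a centered Gaussian process, then its expected maximum is at most $C$ times that of the Gaussian process.
\end{enumerate}
\end{theorem}

The increments of the process $|\h^T\x|$ are bounded by $|\h^T(\x\pm\x')|$ for either sign. Also
\[
\min_\pm\|\x\pm\x'\|_2^2\leq2\big(1-(\x^T\x')^2\big)=2E\big(\cS(\x)-\cS(\x')\big)^2.
\]
So the second part of the theorem gives
\begin{equation}
w(\cX)\leq Cw_2(\cX)+1.\label{eq:ww2}
\end{equation}

\subsection{A single cell}

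On a cell of small diameter, all three forms see only the Gaussian width of the cell.

\begin{lemma}\label{lemma:cell}
Let $\cY\subset S^{n-1}$ be finite, with diameter at most $D\leq1$. Let $\y\in\cY$, $b=w(\cY)$, and $r=\|H\y\|_2$. For $u\geq1$, with probability at least $1-Ce^{-u^2}$, each of
\[
\Big|\max_\cY\|H\x\|_2-(r+b)\Big|,\qquad\Big|\min_\cY\|H\x\|_2-(r-b)_+\Big|,\qquad\Big|\max_\cY\cS(\x)-(\cS(\y)+b)\Big|
\]
is at most $CD(u+b)$.
\end{lemma}
\begin{proof}
Write $\x\in\cY$ as $\rho\y+\bv$ with $\bv\perp\y$, and put $\sigma=\|\bv\|_2$. Then $\rho^2+\sigma^2=1$, $\sigma\leq D$, and $1-\rho\leq D^2/2$. The set $\cV$ of the vectors $\bv$ contains $0$, and $|w(\cV)-b|\leq D^2$. The vector $\z=H\y$ is independent of the restriction of $H$ to $\y^\perp$. We condition on $\z$, and we may assume that $|r-\sqrt m|\leq Cu$. The estimates below for random quantities hold outside events of probability $Ce^{-u^2}$, by Gaussian concentration.

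We have $\|H\x\|_2=\max_{\|\be\|_2=1}(\rho\be^T\z+\be^TH\bv)$. Let $\gamma\in\mR$, $\g\in\mR^m$, and $\h\in\mR^n$ be independent and standard normal. The theorems of Slepian and Gordon \cite{Gordon88} compare the process $\be^TH\bv+\sigma\gamma$ with $\sigma\be^T\g+\h^T\bv$, and they allow a common deterministic shift. They give
\begin{align*}
E\max_\cY\|H\x\|_2&\leq E\max_\cY\big(\|\rho\z+\sigma\g\|_2+\h^T\bv\big)+D,\\
E\min_\cY\|H\x\|_2&\geq E\min_\cY\big(\|\rho\z+\sigma\g\|_2+\h^T\bv\big)-D.
\end{align*}
Split $\g$ into its component $g_1$ along $\z$ and the remainder $\g_\perp$. Since $r=\|(\rho r,\sigma r)\|_2$,
\[
\big|\|\rho\z+\sigma\g\|_2-r\big|\leq D\big(|g_1|+\big|\|\g_\perp\|_2-r\big|\big),
\]
and the right side has mean at most $CDu$. Given $\z$, the maximum and the minimum of $\|H\x\|_2$ are $D$-Lipschitz in the remaining Gaussian variables. Hence
\begin{equation}
\max_\cY\|H\x\|_2\leq r+b+CDu,\qquad\min_\cY\|H\x\|_2\geq(r-b)_+-CDu.\label{eq:outer}
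\end{equation}

For the reverse bounds, let $\h$ now be the projection of $H^T\z/r$ on $\y^\perp$. Given $\z$, it is standard normal on $\y^\perp$. If $\x\in\cY$ is chosen as a function of $\z$ and $\h$, then $\|H\x\|_2=\|(\rho r+\h^T\bv,\sigma\chi)\|_2$, where $\chi$ is distributed as the norm of a standard normal vector in $\mR^{m-1}$. Comparing this pair with $(r+\h^T\bv)(\rho,\sigma)$ gives
\begin{equation}
\big|\|H\x\|_2-|r+\h^T\bv|\big|\leq D\big(2|\h^T\bv|+|\chi-r|\big)\leq CD\big(|\h^T\bv|+u\big).\label{eq:inner}
\end{equation}
For the maximum, choose $\bv\in\cV$ that maximizes $\h^T\bv$. Then $\h^T\bv=b+O(Du)$. For the minimum, build up $\cV$ from $\{0\}$ one point at a time. Each step raises the width by at most $D$. So there is $\cV'\subseteq\cV$, depending only on $r$, with $w(\cV')=\min\{r,b\}+O(D)$. Choose $\bv\in\cV'$ that minimizes $\h^T\bv$. Then $\h^T\bv=-\min\{r,b\}+O(Du)$. In both cases (\ref{eq:inner}) matches (\ref{eq:outer}) up to $CD(u+b)$.

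Finally, $\cS(\x)=\rho^2\cS(\y)+\rho\,\h^T\bv+\cS(\bv)$, where this time $\h$ is the projection of $(\Gamma+\Gamma^T)\y/\sqrt2$ on $\y^\perp$. It is again standard normal, so $\max_\cV\h^T\bv=b+O(Du)$. Replacing $\rho$ by $1$ costs at most $CD^2(u+b)$. The standard deviation of $\cS(\bv)-\cS(\bv')$ is at most $\sqrt2D\|\bv-\bv'\|_2$. The Sudakov-Fernique inequality and concentration then give $\max_\cV|\cS(\bv)|\leq CD(u+b)$.
\end{proof}

\subsection{Finitely many weighted points}

For unit vectors $\y_1,\dots,\y_N$ in any dimension and numbers $b_1,\dots,b_N$, define
\begin{equation}
D_\pm(m)=E\max_i\big(\pm(\|H\y_i\|_2-\sqrt m)+b_i\big),\qquad D_\infty=E\max_i\big(\cS(\y_i)+b_i\big).\label{eq:D}
\end{equation}

\begin{lemma}\label{lemma:finite}
For all $\epsilon>0$ and $\kappa\geq1$ there is $w_0$ with the following property. If $w\geq w_0$, $\log N\leq\kappa w^2$, $0\leq b_i\leq w$, and $m\leq m'$, then each inequality in
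\[
D_-(m)\leq D_-(m')\leq D_\infty\leq D_+(m')\leq D_+(m)
\]
holds up to an additive error $\epsilon w$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$. By the Johnson-Lindenstrauss lemma \cite{JL84}, there are unit vectors $\y_i'$ in dimension $n'=\lceil C\eta^{-2}\kappa w^2\rceil$ whose inner products differ from those of the $\y_i$ by at most $\eta$.

We bound the resulting change in (\ref{eq:D}) by the interpolation of \cite{Cha05}. The vectors $\z_i=H\y_i$ have cross-covariances $(\y_i^T\y_j)I_m$. For a smooth $1$-Lipschitz function $g$ on $\mR^m$ and for $\theta>0$, let $\Psi=\theta^{-1}\log\sum_ie^{\theta(g(\z_i)+b_i)}$. Let $p_i$ be the corresponding Gibbs weights. For $i\neq j$,
\[
\Big|\sum_{l=1}^m\frac{\partial^2\Psi}{\partial z_{il}\partial z_{jl}}\Big|=\theta p_ip_j\,|\nabla g(\z_i)^T\nabla g(\z_j)|\leq\theta p_ip_j.
\]
The covariances with $i=j$ do not change. So Gaussian interpolation shows that $E\Psi$ changes by at most $\theta\eta/2$, whatever $m$ is. Also, $\Psi$ exceeds the maximum by at most $\theta^{-1}\log N$. Let $g$ approach $\pm(\|\cdot\|_2-\sqrt m)$ and optimize over $\theta$. We find that $D_\pm(m)$ changes by at most $\sqrt{2\eta\kappa}\,w$. The same holds for $D_\infty$, because the covariances $(\y_i^T\y_j)^2/2$ change by at most $\eta$. Choose $\eta$ so that $\sqrt{2\eta\kappa}\leq\epsilon/4$.

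Now let $\cX_j=\{\y_i':\lfloor b_i\rfloor=j\}$. At most $w+1$ of these sets are nonempty. By Gaussian concentration, the new value of $D_\pm(m)$ is $\max_j(\Delta_\pm(m)+j)+O(\sqrt{\log w})$, where $\Delta_\pm(m)$ is computed for $\cX_j$. Likewise the new value of $D_\infty$ is $\max_j(w_2(\cX_j)+j)+O(\sqrt{\log w})$. Apply Lemma \ref{lemma:prop} to each $\cX_j$. Its error $\epsilon_{n'}\sqrt{n'}$ is $o(w)$ as $w\to\infty$ with $\eta$ and $\kappa$ fixed.
\end{proof}

\subsection{Arbitrary sets}

Putting the cells together gives the final form of our result for Hopfield forms.

\begin{theorem}\label{thm:free}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for every $n$, every nonempty $\cX\subseteq S^{n-1}$, and all $1\leq m\leq m'$, each inequality in
\[
\Delta_-(m)\leq\Delta_-(m')\leq w_2(\cX)\leq\Delta_+(m')\leq\Delta_+(m)
\]
holds up to an additive error $\epsilon w_2(\cX)+C_\epsilon$. In particular, for every $m$ and every $t\geq0$,
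\begin{equation}
P\Big(\inf_{\x\in\cX}\|H\x\|_2\geq\sqrt m-(1+\epsilon)w_2(\cX)-C_\epsilon-t\Big)\geq1-e^{-t^2/2}.\label{eq:escape}
\end{equation}
\end{theorem}
\begin{proof}
By approximation we may take $\cX$ finite. Let $w=w(\cX)$ and fix a large integer $M$. By (\ref{eq:ww2}), it is enough to obtain the error $Cw/M+C_M$, where $C_M$ depends only on $M$. By (\ref{eq:std}), all five quantities lie in $[-1,w+1]$. So we may assume that $w$ exceeds any given constant depending on $M$.

Let $k_0$ be the least integer with $2^{k_0}\geq w^2$. By Theorem \ref{thm:mm}, every $\x\in\cX$ lies in a cell $\cY$ of some level $k\in[k_0,k_0+M)$ with
\begin{equation}
2^{k/2}\,{\rm diam}\,\cY\leq\frac{Cw}{M},\qquad\mbox{and hence}\qquad{\rm diam}\,\cY\leq\frac CM\leq1.\label{eq:good}
\end{equation}
Let $\cY_1,\dots,\cY_N$ be all cells of these levels that satisfy (\ref{eq:good}). They cover $\cX$, and $\log N\leq\kappa w^2$ with $\kappa$ depending only on $M$. Choose $\y_i\in\cY_i$ and let $b_i=w(\cY_i)\in[0,w]$.

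Apply Lemma \ref{lemma:cell} to each cell of level $k$ with $u=2^{k/2}+t$, where $t\geq0$. The failure probabilities add up to at most
\[
C\sum_k2^{2^k}e^{-2^k}e^{-t^2}\leq Ce^{-t^2}.
\]
By (\ref{eq:good}), outside this event all errors are at most $C(w+t)/M$. Integrating over $t$ and using the notation (\ref{eq:D}), we get for every $m$
\begin{align*}
\Delta_+(m)&=D_+(m)+O(w/M),\qquad w_2(\cX)=D_\infty+O(w/M),\\
\Delta_-(m)&=E\min\Big\{\sqrt m,\ \max_i\big(\sqrt m-\|H\y_i\|_2+b_i\big)\Big\}+O(w/M).
\end{align*}
The maximum in the last line has variance at most one. Hence $\Delta_-(m)=\min\{\sqrt m,D_-(m)\}+O(1+w/M)$. Lemma \ref{lemma:finite}, with $1/M$ in place of $\epsilon$, now gives all four inequalities. Finally, (\ref{eq:escape}) follows from the second one, because $\inf_\cX\|H\x\|_2$ is $1$-Lipschitz in $H$.
\end{proof}

The functional $w_2$ is the best possible one for each individual set. For fixed $\cX$, the central limit theorem for $H^TH$ shows that $\Delta_\pm(m)\to w_2(\cX)$ as $m\to\infty$. So any constant $a$ with $\xi_n(\cX,m)\geq\sqrt m-a$ for all $m$ satisfies $a\geq w_2(\cX)$.

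Some error term is needed, even if $\sqrt m$ is replaced by $E\|\g\|_2$ as in Gordon's inequality. For $\cX=S^1$ and $m=1$ we have $\xi_n=0$, while $E\|\g\|_2-w_2(\cX)=\sqrt{2/\pi}-\sqrt{\pi/8}>0$.

\section{Conclusion}
\label{sec:conc}

We determined when the ground state energy of one rotationally invariant form is asymptotically at most that of another on every subset of the sphere. This happens exactly when their $R$-transforms are asymptotically ordered. No structure is required of the set, the spectra may have outliers, and an arbitrary function may be added to both forms. The comparison also holds at every positive temperature.

For Gaussian Hopfield forms, the result places the bounds of \cite{Sto13a} in one monotone chain. As patterns are added, the excess energy of the positive form moves down toward the SK energy of the set, and the deficit of the negative form moves up toward the same value. The second statement strengthens Gordon's theorem, in any ambient dimension, whenever the SK energy is large and is smaller than the Gaussian width by a constant factor.

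Our argument uses compactness, so it gives no explicit values for $\epsilon_n$ or $C_\epsilon$. It does not address whether the monotonicity in Corollary \ref{cor:cube} is strict. It also relies on a single Gibbs measure over a single vector. Comparisons for nested min-max problems, or for forms evaluated on several vectors at once, would need a replacement for the positivity used in Lemma \ref{lemma:ward}.

\end{document}
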